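\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\vQ}{\mathbf{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\Mmat}{\mathscr{M}_{\rm mat}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1.}}
\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\diag}{diag}

\title{On matrices with displacement structure:\\ Toeplitz tiles and a shorter proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bostan, Jeannerod, Mouilleron and Schost bounded the cost of multiplication,
inversion and linear system solving for matrices of displacement rank $\alpha$.
Their theorem covers the invertible Sylvester and Stein operators built from
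two block-diagonal companion matrices, each associated with pairwise coprime
polynomials. We give a short proof of this theorem, in the same cost model.
It rests on one identity: when an $n\times n$ Toeplitz-like matrix is cut into
an $\alpha\times\alpha$ array of tiles, it takes the form $T+LU$, where every
tile of $T$, $L$ and $U$ is Toeplitz. Multiplying it by $\alpha$ vectors thus
takes $O(1)$ products of $\alpha\times\alpha$ polynomial matrices of degree
$O(n/\alpha)$, with no recursion. Inversion and system solving take $O(1)$
matrix Pad\'e approximations of the same size. The resulting algorithms are
deterministic and work over any field.
\end{abstract}

\section{Introduction}

A matrix with displacement structure is stored as a pair of thin matrices, its
generator, and one wants to compute with it in a time governed by the size of
that pair. For an $n\times n$ matrix with a generator of length $\alpha$,
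Bostan, Jeannerod, Mouilleron and Schost~\cite{BJMS} showed that
$\alpha^{\omega-1}n$ operations suffice, up to explicit logarithmic factors,
for a wide family of operators. We prove their theorem by a more direct route.

\head{Displacement operators}
Let $\F$ be a field. Matrices $M\in\F^{m\times m}$ and $N\in\F^{n\times n}$
define two operators on $\F^{m\times n}$, the \emph{Sylvester operator}
$A\mapsto MA-AN$ and the \emph{Stein operator} $A\mapsto A-MAN$. If $\cL$ is
one of them, $\cL'$ denotes the operator of the same type with $M$ and $N$
exchanged. An \emph{$\cL$-generator of length $\alpha$} of $A$ is a pair
$(G,H)\in\F^{m\times\alpha}\times\F^{n\times\alpha}$ with $\cL(A)=GH^t$.

\head{Operators associated with companion matrices}
For $P\in\F[x]$ monic, the companion matrix $C_P$ is the matrix of
multiplication by $x$ modulo $P$ in the monomial basis. Throughout,
$\vP=P_1,\dots,P_d$ is a family of monic, nonconstant, pairwise coprime
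polynomials, of degrees $m_1,\dots,m_d$. Their product is $P$, of degree $m$,
and $C_\vP=\diag(C_{P_1},\dots,C_{P_d})$. A second such family $\vQ$ has
product $Q$, of degree $n$, and we put $p=\max(m,n)$. The operators
\emph{associated with $(\vP,\vQ)$} are the eight Sylvester and Stein operators
with
\[
M\in\{C_\vP,\,C_\vP^t\},\qquad N\in\{C_\vQ,\,C_\vQ^t\}.
\]
The Toeplitz, Hankel, Vandermonde and Cauchy structures are special cases.

\head{Problem statement}
Let $\cL$ be invertible, and let $A$ be given by an $\cL$-generator of length
$\alpha\le\min(m,n)$. There are three problems.
\begin{description}
\item[\sf mul:] Given $B\in\F^{n\times\beta}$, compute $AB$.
\item[\sf inv:] For $m=n$, compute an $\cL'$-generator of $A^{-1}$ of length at
  most $\alpha$, or report that $A$ is singular.
\item[\sf solve:] Given $b\in\F^m$, find $u$ with $Au=b$, or report that there
  is none. If $b=0$ and $\ker A\neq0$, the vector $u$ must be nonzero.
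\end{description}
Their costs, counted in operations in $\F$, are written
$\sC_{\rm mul}(\cL,\alpha,\beta)$, $\sC_{\rm inv}(\cL,\alpha)$ and
$\sC_{\rm solve}(\cL,\alpha)$.

\head{Cost measures}
We keep the conventions of~\cite{BJMS}. Logarithms are binary,
$\lg\delta=\log\max(\delta,2)$, and $\bar\delta$ is the least power of two that
is at least $\delta$. The number $\omega>2$ is a feasible exponent for matrix
multiplication. Multiplying polynomials of degree less than $\delta$ costs
$\sM(\delta)$, where $\sM(\delta)/\delta$ is nondecreasing and
$\sM(\delta)=O(\delta^{1+\epsilon})$ for every $\epsilon>0$. Multiplying
$k\times k$ matrices of such polynomials costs $\Mmat(\delta,k)\ge\delta k^2$.
This function is nondecreasing, with $\Mmat(\delta,1)=\sM(\delta)$ and
$\Mmat(1,k)=\Theta(k^\omega)$. The bounds of~\cite{BJMS} involve
\[
\Mmat'(\delta,k)=\sum_{j=0}^{\log\bar k}2^j\Mmat(2^j\delta,\bar k/2^j),
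\qquad
\Mmat''(\delta,k)=\sum_{j=0}^{\log\bar\delta}2^j\Mmat'(\bar\delta/2^j,k).
\]
Clearly $\Mmat\le\Mmat'$. In place of $\Mmat''$ we shall meet the smaller
function
\[
\Mmat^*(\delta,k)=\sum_{j=0}^{\log\bar\delta}2^j\Mmat(\bar\delta/2^j,k).
\]

Two further measures account for Chinese remaindering:
\[
\sC(\vP)=\sM(m)\Big(1+\sum_i\frac{m_i}{m}\log\frac{m}{m_i}\Big),
\qquad
\sD(\vP)=\sum_i\sM(m_i)\lg m_i .
\]
Each has one exception. If $P_i=x-x_i$ with the $x_i$ in geometric progression,
then $\sC(\vP)=\sM(m)$. If $\vP$ is \emph{binomial}, meaning that $d=1$ and
$P_1=x^m-\varphi$, then $\sD(\vP)=m$. We write
$\sC(\vP,\vQ)=\sC(\vP)+\sC(\vQ)$, and likewise for $\sD$.

\head{Background work}
Displacement rank goes back to Kailath, Kung and Morf~\cite{KKM}. The
divide-and-conquer inversion of Morf~\cite{Morf} and Bitmead and
Anderson~\cite{BA}, extended to arbitrary inputs by Kaltofen's random
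preconditioning~\cite{Kal}, has a cost quadratic in $\alpha$; see~\cite{Pan01}.
The exponent was lowered to $\omega-1$ in~\cite{BJS}. Then~\cite{BJMS} saved a
logarithmic factor and treated the operators above, with Las Vegas algorithms
for {\sf inv} and {\sf solve}. Products by Toeplitz-like matrices were recently
revisited in~\cite{BKP}.

A second tradition solves Toeplitz, block Toeplitz and mosaic Hankel systems by
Pad\'e approximation~\cite{BGY,LBC,EGGSV}. Two recent works extend it to
displacement structure. Khichane and Neiger~\cite{KN} solve Toeplitz-like,
Vandermonde-like and Cauchy-like systems deterministically in time
$O(\alpha^{\omega-1}\sM(p)\lg p)$, and they also compute nullspace bases.
Jeannerod~\cite{Jea} reduces the inversion of an $n\times n$ Toeplitz-like
matrix, deterministically and in time $\tilde O(\alpha^{\omega-1}n)$, to that
of a $4n\times4n$ block Toeplitz matrix with $4\alpha\times4\alpha$ blocks.

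\head{Main results}
We prove the following.

\begin{theorem}\label{thm:main}
Let $\F$ be any field, let $\vP$ and $\vQ$ be as above, and let $\cL$ be an
invertible operator associated with $(\vP,\vQ)$. Put
$\alpha'=\min(\alpha,\beta)$ and $\beta'=\max(\alpha,\beta)$. There are
deterministic algorithms with
\begin{align}
\sC_{\rm mul}(\cL,\alpha,\beta)
 &=O\Big(\frac{\beta'}{\alpha'}\Mmat\Big(\frac p{\alpha'},\alpha'\Big)
   +\sD(\vP,\vQ)+\beta'\sC(\vP,\vQ)\Big),\label{eq:mul}\\
\sC_{\rm inv}(\cL,\alpha),\ \sC_{\rm solve}(\cL,\alpha)
 &=O\Big(\Mmat^*\Big(\frac p\alpha,\alpha\Big)+\alpha\,\Mmat^*(p,1)\Big)
 \subset O\Big(\Mmat''\Big(\frac p\alpha,\alpha\Big)\Big).\label{eq:inv}
\end{align}
\end{theorem}

The main theorem of~\cite{BJMS} is~\eqref{eq:mul} with $\Mmat'$ in place of
$\Mmat$, together with the last bound in~\eqref{eq:inv}, randomization being
allowed. It is therefore contained in Theorem~\ref{thm:main}. So is the second
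theorem of~\cite{BJMS}, which concerns the cases where $\sC(\vP,\vQ)$ and
$\sD(\vP,\vQ)$ are $O(\sM(p))$.

\head{Comparison with previous work}
All three problems are solved here by the identity $A=T+LU$ of
Theorem~\ref{thm:tiles}. For multiplication, it replaces the reconstruction
formulas and the recursive truncated product of~\cite{BJMS}. For inversion and
solving, it replaces the preconditioning, the probability estimates and the
recursion on Schur complements. It also makes all degrees balanced, so we do
not need the algorithms for Popov bases, kernel bases and simultaneous M-Pad\'e
approximation on which~\cite{KN} builds. We assume only textbook results on
univariate polynomials and dense matrices, listed in Section~\ref{sec:prelim}.
Unlike~\cite{KN}, we do not compute nullspace bases.

The closest earlier work is~\cite{Jea}, which has priority for embedding a
Toeplitz-like matrix in a block Toeplitz matrix only a constant factor larger.
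We know that preprint only from the account in~\cite{KN}, so its construction
may overlap with Theorem~\ref{thm:tiles}. Our embedding doubles the size, where
the reported one quadruples it. We also use it for multiplication and for
singular and rectangular systems, and we keep track of logarithmic factors.

Several other ingredients are known. With a single tile,
Theorem~\ref{thm:tiles} is the $\Sigma LU$ formula of~\cite{KKM}. Its proof is
a blocked prefix sum, a device also combined with matrix products in chunked
linear attention~\cite{HDLL}. Viewing structured matrices as Schur complements
of matrices with Toeplitz blocks is classical~\cite{KC}. Changing the operator
at the price of two extra columns is Pan's idea~\cite{Pan90}, also used
in~\cite{BJMS}; we carry it out with generating polynomials, as in~\cite{HR}.
Lemma~\ref{lem:modinv} follows a case distinction of~\cite{BJMS}.
Lemma~\ref{lem:approx} is the algorithm of~\cite{BL,GJV}, for which we include
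a short proof.

\head{Organization of the paper}
Section~\ref{sec:prelim} collects classical facts. Section~\ref{sec:tiles}
proves the identity for the Toeplitz operator, and Section~\ref{sec:equiv}
reduces the other operators to that one. Sections~\ref{sec:mul}
and~\ref{sec:inv} prove~\eqref{eq:mul} and~\eqref{eq:inv}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

Entries of vectors and matrices are indexed from $0$. We write $Z$ for the
down-shift matrix $C_{x^m}$ of any size $m$, $J$ for the reversal matrix, and
$\rev(f,n)=x^nf(1/x)$. A vector $g$ is identified with the polynomial
$\sum_s g[s]x^s$, and a matrix $A\in\F^{m\times n}$ with
$a(x,y)=\sum_{u,v}A_{u,v}x^uy^v$. Under this identification,
\begin{equation}\label{eq:dict}
C_PA\ \leftrightarrow\ x\,a \bmod P(x),\qquad
AC_Q^t\ \leftrightarrow\ y\,a \bmod Q(y).
\end{equation}

By splitting into pieces, a product of polynomial matrices of dimensions $O(k)$
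and degree $O(\delta)$ costs $O(\Mmat(\delta,k))$. Constant factors in the
arguments of $\Mmat$ and $\Mmat^*$ can thus be ignored. If a scalar matrix has
one dimension $O(k)$ and the other $O(\delta k)$, then its reduced echelon
form, a kernel vector, or a right inverse costs
$O(\delta k^\omega)$~\cite{JPS}. This is $O(\Mmat^*(\delta,k))$, by the last
term of the sum defining $\Mmat^*$.

\subsection{Chinese remaindering}

Euclidean division and power series division in degree $O(p)$ cost $O(\sM(p))$.
We also use the following results.
\begin{itemize}
\item[(F1)] One can compute $P$, or the remainders $f\bmod P_i$ of a polynomial
  of degree less than $m$, or a sum $\sum_i f_iP/P_i$ with $\deg f_i<m_i$, in
  time $O(\sC(\vP))$~\cite[\S2--3]{BCS}. For a geometric progression, these
  tasks amount to evaluation and interpolation, which cost
  $O(\sM(m))$~\cite{BS}.
\item[(F2)] One can invert a unit modulo each $P_i$ in total time
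  $O(\sum_i\sM(m_i)\lg m_i)$~\cite[Cor.~3.14]{BCS}.
\item[(F3)] A linear straight-line program of length $\ell$ for an $m\times m$
  matrix can be turned into one of length $O(\ell+m)$ for its
  transpose~\cite{BLS}.
\end{itemize}

\begin{lemma}\label{lem:similar}
For $M\in\{C_\vP,C_\vP^t\}$ there is a matrix $S$ with $SMS^{-1}=C_P$ such
that, after a precomputation of cost $O(\sC(\vP)+\sD(\vP))$, each of
$S^{\pm1}$ and $S^{\pm t}$ can be applied to a vector in time $O(\sC(\vP))$.
\end{lemma}

\begin{proof}
Let $W$ be the matrix of $f\mapsto(f\bmod P_i)_i$, so that $WC_P=C_\vP W$. If
$d=1$, then $W=I$. Otherwise, precompute the inverses $w_i$ of $\sum_jP/P_j$
modulo $P_i$. Then $W^{-1}$ maps $(f_i)_i$ to
$\sum_i(f_iw_i\bmod P_i)P/P_i$. By (F1)--(F3), $W^{\pm1}$ and $W^{\pm t}$ can
be applied within the stated bounds.

Let $Y$ be the matrix identified with $(P(x)-P(y))/(x-y)$. It is triangular
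Hankel with unit antidiagonal, so applying $Y^{\pm1}$ is one power series
product or division. By~\eqref{eq:dict}, $C_PY=YC_P^t$. Take $S=W^{-1}$ if
$M=C_\vP$, and $S=YW^t$ if $M=C_\vP^t$.
\end{proof}

\begin{lemma}\label{lem:modinv}
Let $Q^*\in\{Q,\rev(Q,n)\}$ be coprime to $P$. If $\vP$ is not binomial, or if
both families are, then $1/Q^*\bmod P$ can be computed in time
$O(\sC(\vP,\vQ)+\sD(\vP,\vQ))$.
\end{lemma}

\begin{proof}
In the first case, reduce $Q^*$ modulo $P$, apply $W$, then (F2), then
$W^{-1}$. In the second case, write $Q^*=a-bz$ with $z=x^n$. Let $\ell\le m$ be
the least positive exponent for which $z^\ell\bmod P$ is a constant $\theta$.
Modulo $P$, the powers $1,z,\dots,z^{\ell-1}$ are nonzero monomials of distinct
degrees. Hence $f=\sum_{i<\ell}a^{\ell-1-i}(bz)^i\bmod P$ is nonzero and costs
$O(p)$. Modulo $P$, the product $fQ^*$ equals the constant
$a^\ell-b^\ell\theta$, which is nonzero because $Q^*$ is a unit. Divide $f$ by
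this constant.
\end{proof}

\section{Inverting the Toeplitz operator}\label{sec:tiles}

A \emph{Toeplitz generator} of $A$ is a pair $(G,H)$ with $A-ZAZ^t=GH^t$. A
\emph{$(k,\delta)$-mosaic} is a matrix whose rows are cut into at most $k$
strips of at most $\delta$ consecutive rows, and whose columns are cut likewise,
in such a way that every resulting tile is Toeplitz. It is stored by giving one
value for each diagonal of each tile.

\begin{theorem}\label{thm:tiles}
Let $A\in\F^{m\times n}$ be given by a Toeplitz generator $(G,H)$ of length
$k$, and let $\delta$ be an integer with $k\delta\ge\max(m,n)$. In time
$O(\Mmat(\delta,k))$ one can compute $(k,\delta)$-mosaics
$T\in\F^{m\times n}$, $L\in\F^{m\times k\delta}$ and $U\in\F^{k\delta\times n}$
such that
\[
A=T+LU.
\]
\end{theorem}

\begin{proof}
Put $E=GH^t$. The displacement equation reads $A_{u,v}=E_{u,v}+A_{u-1,v-1}$,
entries with a negative index being zero. So $A_{u,v}$ is the sum of the
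entries of $E$ on the diagonal through $(u,v)$, from its upper left end down to
$(u,v)$.

Cut the rows and the columns into strips of width $\delta$, the last ones being
possibly narrower. Call a nonempty intersection of a diagonal with a tile a
\emph{segment}. Each diagonal is a succession of segments. We split the sum
$A_{u,v}$ into the terms from the segment containing $(u,v)$ and the terms from
earlier segments.

\emph{The current segment gives $LU$.}
Let $g_{i,c}$ be the part of the $c$th column of $G$ that lies in strip $i$,
and define $h_{j,c}$ from $H$ in the same way. Let the tile $(i,c)$ of $L$ be
the lower triangular Toeplitz matrix with $\delta$ columns and first column
$g_{i,c}$. Build $U^t$ likewise from the $h_{j,c}$. The entry $(s,t)$ of the
tile $(i,j)$ of $LU$ is then
\[
\sum_{l=0}^{\min(s,t)}\ \sum_{c=1}^k g_{i,c}[s-l]\,h_{j,c}[t-l].
\]
This is the sum of $E$ along the current segment, down to that entry.

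\emph{The earlier segments give $T$.}
Each entry of $T=A-LU$ is therefore the total of $E$ over all earlier segments
of its diagonal. So $T$ is constant along every segment, which means that it is
a mosaic. The total of $E$ over the segment $s-t=l$ of the tile $(i,j)$ is the
coefficient of $x^l$ in
\[
\sum_{c=1}^k g_{i,c}(x)\,h_{j,c}(1/x).
\]
Hence all these totals come from one product of polynomial matrices, that of
$[g_{i,c}(x)]$ by the transpose of $[\rev(h_{j,c},\delta-1)]$. Running sums
along the diagonals then give $T$. They take one addition per segment, and
there are fewer than $2\delta k^2$ segments.
\end{proof}

\section{Reduction to the Toeplitz operator}\label{sec:equiv}

Let $\cL$ be as in Theorem~\ref{thm:main}, with matrices $M$ and $N$. Let $S$
and $R$ be the matrices that Lemma~\ref{lem:similar} provides for $M$ and
$N^t$. Put $\Pi=J$ in the Sylvester case and $\Pi=I$ in the Stein case.

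\begin{theorem}\label{thm:reduce}
From an $\cL$-generator $(G,H)$ of $A$ of length $\alpha$, one can compute a
Toeplitz generator of $\widehat A=SAR^t\Pi$ of length $\alpha+2$ in time
$O(\sD(\vP,\vQ)+\alpha\,\sC(\vP,\vQ))$.
\end{theorem}

\begin{proof}
\emph{Step 1: passing to $C_P$ and $C_Q^t$.}
Let $\cL_0$ be the operator of the same type as $\cL$ with matrices $C_P$ and
$C_Q^t$, and put $A_0=SAR^t$. Since $SM=C_PS$ and $NR^t=R^tC_Q^t$, we have
\begin{equation}\label{eq:conj}
\cL_0(A_0)=(SG)(RH)^t
\quad\text{and, if $A$ is invertible,}\quad
\cL'(A^{-1})=R^t\,\cL_0'(A_0^{-1})\,S.
\end{equation}

\emph{Step 2: lifting a congruence.}
Let $a(x,y)$ be the polynomial of $A_0$. Let
$\gamma(x,y)=\sum_{i\le\alpha}g_i(x)h_i(y)$, where the $g_i$ and $h_i$ are the
columns of $SG$ and $RH$. Put $\kappa=x-y$ in the Sylvester case and
$\kappa=1-xy$ in the Stein case. By~\eqref{eq:dict} and~\eqref{eq:conj},
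$\kappa a-\gamma$ vanishes modulo $(P(x),Q(y))$. It has degree at most $m$ in
$x$ and at most $n$ in $y$. Dividing it by $P(x)$, and then the remainder by
$Q(y)$, gives
\begin{equation}\label{eq:lift}
\kappa\,a(x,y)=\gamma(x,y)+P(x)\,r(y)+c(x)\,Q(y),
\qquad \deg c<m,\quad \deg r\le n.
\end{equation}
To find $c$ and $r$, make $\kappa$ vanish by setting $y=x$ or $y=1/x$:
\begin{align*}
P\,r+c\,Q&=-\gamma(x,x) &&\text{(Sylvester)},\\
P\,\rev(r,n)+c\,\rev(Q,n)&=-x^n\gamma(x,1/x) &&\text{(Stein)}.
\end{align*}
The right-hand side costs $\alpha$ polynomial products. The eigenvalues of
$\cL$ are the $\kappa(\lambda,\mu)$ with $P(\lambda)=Q(\mu)=0$. Since $\cL$ is
invertible, $P$ is therefore coprime to $Q$ in the Sylvester case, and to
$\rev(Q,n)$ in the Stein case. Reducing the equation modulo $P$ and using
Lemma~\ref{lem:modinv} gives $c$, and an exact division gives $r$.

Lemma~\ref{lem:modinv} leaves out the case where $\vP$ alone is binomial. In
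that case, exchange the roles of $(x,\vP)$ and $(y,\vQ)$ in this step. This
yields~\eqref{eq:lift} with $\deg c\le m$ and $\deg r<n$.

\emph{Step 3: reading off the generator.}
In the Sylvester case, replace $y$ by $1/y$ in~\eqref{eq:lift} and multiply by
$-y^n$. In both cases the left-hand side is now $1-xy$ times the polynomial of
$\widehat A$. The right-hand side is a sum of $\alpha+2$ products of a known
polynomial in $x$ by a known polynomial in $y$. Truncating modulo $(x^m,y^n)$
gives the required generator.
\end{proof}

\section{Multiplication}\label{sec:mul}

This section proves~\eqref{eq:mul}. Consider a $(k,\delta)$-mosaic $K$ whose
tile $(i,j)$ has size $\mu_i\times\nu_j$ and has the entry $\tau_{i,j,s-t}$ in
position $(s,t)$. Its \emph{symbol} is the polynomial matrix $\Phi$ with entries
\[
\Phi_{i,j}=\sum_{-\nu_j<l<\mu_i}\tau_{i,j,l}\,x^{\delta+l}.
\]
Cutting a vector $u$ into strips turns it into a polynomial vector $u(x)$ whose
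$j$th entry has degree less than $\nu_j$. Expanding the product $\Phi\,u(x)$
shows that, for $0\le s<\mu_i$,
\begin{equation}\label{eq:symbol}
\text{entry $s$ of strip $i$ of $Ku$}
\;=\;\text{coefficient of $x^{\delta+s}$ in $(\Phi\,u(x))_i$}.
\end{equation}
Thus multiplying $K$ by $k$ vectors costs $O(\Mmat(\delta,k))$. By
Theorem~\ref{thm:tiles}, the same bound holds for a matrix with a Toeplitz
generator of length $k$ and dimensions at most $k\delta$.

Now $AB=S^{-1}\widehat A\,B'$ with $B'=\Pi R^{-t}B$. Computing the generator of
$\widehat A$ and applying the outer factors costs
$O(\sD(\vP,\vQ)+\beta'\sC(\vP,\vQ))$. Split that generator into groups of
$\alpha'$ columns, padding with zeros. This writes $\widehat A$ as a sum of
$O(\alpha/\alpha')$ matrices with Toeplitz generators of length $\alpha'$.
Split $B'$ into $O(\beta/\alpha')$ groups of $\alpha'$ columns. There remain
$O(\alpha\beta/\alpha'^2)=O(\beta'/\alpha')$ products of the kind just treated,
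with $k=\alpha'$ and $\delta=\lceil p/\alpha'\rceil$. This
proves~\eqref{eq:mul}.

\section{Inversion and system solving}\label{sec:inv}

This section proves~\eqref{eq:inv}. We first solve mosaic systems by one matrix
Pad\'e approximation, and then use $A=T+LU$ to reduce to that case.

\subsection{Solving mosaic systems}

For $s\in\mathbb Z^\ell$, let $\mathcal E_s$ be the space of vectors
$v\in\F[x]^\ell$ with $\deg v_j<s_j$ for all $j$. In particular, $v_j=0$ when
$s_j\le0$.

\begin{lemma}\label{lem:approx}
Let $\sigma$ be a power of two, let $\Psi$ be a polynomial matrix with $O(k)$
rows and $\ell=O(k)$ columns, and let $s\in\mathbb Z^\ell$. In time
$O(\Mmat^*(\sigma,k))$ one can compute $t\in\mathbb Z^\ell$ and a nonsingular
$\Theta\in\F[x]^{\ell\times\ell}$ of degree at most $\sigma$ such that
\[
\Psi\Theta\equiv0\bmod x^\sigma
\qquad\text{and}\qquad
\{v\in\mathcal E_s:\ \Psi v\equiv0\bmod x^\sigma\}=\Theta\,\mathcal E_t .
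\]
\end{lemma}

\begin{proof}
Let $\sigma=1$, and order the coordinates so that $s$ is nonincreasing. The
reduced echelon form of $\Psi(0)$ gives a constant unit upper triangular matrix
$\Gamma$ such that the nonzero columns of $\Psi(0)\Gamma$ are linearly
independent. The ordering of $s$ ensures that
$\Gamma\mathcal E_s=\mathcal E_s$. Moreover, $\Psi\Gamma w\equiv0\bmod x$ if and
only if $x$ divides $w_j$ for each nonzero column $j$. So we obtain $\Theta$
and $t$ from $\Gamma$ and $s$ by multiplying these columns of $\Gamma$ by $x$
and lowering the corresponding $s_j$ by one. The cost is $O(k^\omega)$.

For $\sigma>1$, compute $(\Theta_1,t_1)$ from $(\Psi,s)$ at order $\sigma/2$.
Then compute $(\Theta_2,t)$ from $(\Psi_1,t_1)$ at order $\sigma/2$, where
$\Psi_1=x^{-\sigma/2}\Psi\Theta_1\bmod x^{\sigma/2}$. The solutions at order
$\sigma$ are the vectors $\Theta_1w$ with $w\in\mathcal E_{t_1}$ and
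$\Psi_1w\equiv0\bmod x^{\sigma/2}$. Hence $\Theta=\Theta_1\Theta_2$ has the
required properties. The cost is that of two recursive calls plus
$O(\Mmat(\sigma,k))$.
\end{proof}

\begin{lemma}\label{lem:mosaic}
Let $K$ be a $(k,\delta)$-mosaic, and let $B$ have as many rows as $K$ and at
most $k$ columns. In time $O(\Mmat^*(\delta,k))$ one can
\begin{enumerate}
\item[(i)] find $X$ with $KX=B$, or decide that there is none;
\item[(ii)] find a nonzero vector in $\ker K$, or decide that there is none.
\end{enumerate}
\end{lemma}

\begin{proof}
We may replace $\delta$ by $\bar\delta$. Keep the notation of
Section~\ref{sec:mul}, and let $B(x)$ be obtained by cutting the columns of $B$
into strips. By~\eqref{eq:symbol}, scalar vectors $u$ and $\lambda$ satisfy
$Ku=B\lambda$ if and only if some polynomial vector $r$ of degree less than
$\delta$ satisfies
\begin{equation}\label{eq:pade}
\diag(x^{\delta-\mu_i})\,\big(\Phi\,u(x)-r-x^\delta B(x)\lambda\big)
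\equiv0\bmod x^{2\delta}.
\end{equation}
Apply Lemma~\ref{lem:approx} to this congruence, with $\sigma=2\delta$. The
unknown is $(u(x),r,\lambda)$, and the degree bounds are $\nu_j$ for the $j$th
entry of $u(x)$, $\delta$ for $r$, and $1$ for $\lambda$.

Keep the columns $j$ of $\Theta$ for which $t_j>0$. They are linearly
independent solutions, and every solution is a polynomial combination of them.
Collect their $u$-parts and their $\lambda$-parts in scalar matrices $V$ and
$\Lambda$, so that $KV=B\Lambda$. The $\lambda$-part of any solution is
$\Lambda c$ for a polynomial vector $c$. Being constant, it equals
$\Lambda c(0)$.

(i) If $KX=B$ is solvable, then every $\lambda$ occurs in a solution, so
$\Lambda$ has a right inverse. Conversely, any right inverse $\Lambda^+$ gives
the solution $X=V\Lambda^+$.

(ii) If $Ku=0$ with $u\ne0$, then some solution $(u(x),r,0)$ is a combination
with $c\ne0$ and $\Lambda c=0$, so the columns of $\Lambda$ are dependent.
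Conversely, let $\Lambda c=0$ for a scalar vector $c\ne0$. Then $KVc=0$. Also
$Vc\neq0$: otherwise~\eqref{eq:pade} would force the $r$-part of this
combination to vanish as well, contradicting the independence of the columns.

The scalar linear algebra on $V$ and $\Lambda$ costs $O(\delta k^\omega)$.
\end{proof}

\subsection{Solving structured systems and generating inverses}

Apply Theorems~\ref{thm:reduce} and~\ref{thm:tiles}, with $k=\alpha+2$ and
$\delta=\lceil p/\alpha\rceil$, to write $\widehat A=T+LU$. The matrix
\[
K=\begin{bmatrix}T&L\\U&-I\end{bmatrix}
\]
is a $(2k,\delta)$-mosaic, and
\[
K\begin{bmatrix}u\\u'\end{bmatrix}=\begin{bmatrix}b\\0\end{bmatrix}
\quad\Longleftrightarrow\quad u'=Uu\ \text{ and }\ \widehat Au=b .
\]
So Lemma~\ref{lem:mosaic} performs the tasks (i) and (ii) for $\widehat A$ in
time $O(\Mmat^*(p/\alpha,\alpha))$. The same holds for $\widehat A^{\,t}$, since
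$K^t$ is a mosaic too. As $A=S^{-1}\widehat A\,\Pi R^{-t}$, this settles
{\sf solve}.

For {\sf inv}, task (ii) detects whether $A$ is singular. Suppose that it is
not. By~\eqref{eq:conj}, it suffices to treat $A_0$ and $\cL_0$, so we assume
that $M=C_P$ and $N=C_Q^t$. Task (i) lets us apply $A^{-1}$ and $A^{-t}$ to
$O(\alpha)$ vectors. In the Sylvester case we return the generator given by
\[
NA^{-1}-A^{-1}M=(-A^{-1}G)\,(A^{-t}H)^t .
\]

In the Stein case, $M$ and $N$ may both be singular. We need a generator of
$A^{-1}X$, where $X=I-ANA^{-1}M$. This matrix satisfies $MX=GH^tA^{-1}M$. Let
$\mathbf e$ be the last unit vector. Since $M$ is a companion matrix, $Z^tM$
agrees with $I$ outside the last column, so $I=Z^tM+w\,\mathbf e^t$ for a known
vector $w$. Multiplying this by $A^{-1}$ on the left and by $X$ on the right
gives
\[
A^{-1}X=\big(A^{-1}\,[\,Z^tG\mid w\,]\big)\;
        \big[\,M^tA^{-t}H\mid X^t\mathbf e\,\big]^t,
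\qquad X^t\mathbf e=\mathbf e-M^tA^{-t}N^tA^t\mathbf e .
\]
We can compute this generator, of length $\alpha+1$, using
Section~\ref{sec:mul} for the product $A^t\mathbf e$.

It remains to remove one column. For square matrices $V_1$ and $V_2$, the
matrices $I-V_1V_2$ and $I-V_2V_1$ have the same rank, because each $V_i$ maps
one kernel injectively into the other. So $X$ has the rank of
$I-MANA^{-1}=GH^tA^{-1}$, which is at most $\alpha$. One of the two factors of
our generator therefore has dependent columns. We express one of its columns in
terms of the others and substitute, in time $O(\alpha^{\omega-1}m)$.

\subsection{Total cost}

The algorithms above take time $O(\Mmat^*(p/\alpha,\alpha))$, apart from
operations on scalar polynomials. These are $O(\alpha)$ products or divisions
in degree $O(p)$, $O(\alpha)$ uses of (F1) or its transposes, and $O(1)$ uses of
(F2). We check that each can be done in time $O(\Mmat^*(p,1))$. This is clear
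for products and divisions.

For (F1), choose $P_i$ so that the polynomials before it, and those after it,
have total degree at most $m/2$. Store the products of all sublists. Each task
then reduces to the same task on these two sublists and $O(\sM(m))$ further
operations. The total is $O(\Mmat^*(m,1))$, and (F3) gives the same bound for
the transposes.

For (F2), inverting $f$ modulo $P_i$ means solving $uf+vP_i=1$ with $u$ and $v$
of degree less than $m_i$. The matrix of this system is a $(2,2m_i)$-mosaic, so
Lemma~\ref{lem:mosaic} solves it in time $O(\Mmat^*(m_i,1))$. These costs add up
to $O(\Mmat^*(m,1))$, because
$\Mmat^*(m,1)/\bar m=\sum_{2^j\le\bar m}\sM(2^j)/2^j$ is nondecreasing in $m$.
This proves the first bound in~\eqref{eq:inv}.

For the second bound, put $a=\bar\alpha$ and $\delta=\overline{p/\alpha}$, so
that $a\delta\ge\bar p$. Since $\Mmat\le\Mmat'$, both $\Mmat^*(p/\alpha,\alpha)$
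and $\delta a^\omega$ are $O(\Mmat''(p/\alpha,\alpha))$. Finally,
\[
\alpha\,\Mmat^*(p,1)\;\le\;\sum_{j=0}^{\log(a\delta)}2^j\,a\,\sM(a\delta/2^j)
\;\le\;\Mmat''(p/\alpha,\alpha)+\delta\,a\,\sM(a)\log a .
\]
Indeed, for $j\le\log\delta$, the quantity $a\,\sM(a\delta/2^j)$ is the last
term of $\Mmat'(\delta/2^j,a)$. Each of the other $\log a$ summands is at most
$\delta a\,\sM(a)$, since $\sM(z)/z$ is nondecreasing. As $\omega>2$ and $\sM$
is quasi-linear, $\delta a\,\sM(a)\log a=O(\delta a^\omega)$. This completes
the proof of Theorem~\ref{thm:main}.\qed

\end{document}
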